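# Private Fine-Tuning Reduces to Probing a Public Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy, a linear probe on frozen public features often beats full fine-tuning. Existing explanations cover particular models or particular algorithms, and so leave open whether a better private algorithm could gain much by learning new features. We show that the gain in sample complexity is at most quadratic.

Consider any architecture that is Lipschitz in its weights, any convex family of covariate shifts, and a target that is a Gaussian perturbation of the pretrained model. Suppose some $(\varepsilon,\delta)$-private algorithm learns the target from $n$ samples. Then the target is approximated by a linear probe on public random features, and at fixed accuracy and Lipschitz constant this probe can be trained from $O(n^2)$ samples with pure differential privacy. The bound does not depend on the number of parameters, covers improper learners, and allows $\delta$ of order $1/n$. Consequently, for these models, one-way communication lower bounds become lower bounds under approximate privacy.

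A single polynomial neuron shows that the exponent 2 is optimal and that no such reduction exists without privacy.

## 1 Introduction

Public pretraining is the standard way to make private learning accurate [1, 2]. Sensitive data rarely resemble public data [3], so it is important to know how pretraining should be used under distribution shift.

Thaker, Setlur, Wu and Smith [4] studied three strongly shifted vision tasks. With privacy, linear probing beat full fine-tuning on all three. Without privacy, fine-tuning won on two. They then analyzed a two-stage algorithm, which fixes a public representation and fits a private predictor on it. Their theory has two restrictions: the model is linear, and the matching lower bound applies only to algorithms that keep the representation fixed.

This leaves a basic question. *Can a private algorithm that learns its own features do much better than every algorithm that freezes public ones?*

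For arbitrary hypothesis classes it can. Approximate privacy allows a learner to release any object on which many records agree exactly, and this gives unbounded savings over every fixed representation [5]. We show that such savings disappear when the model depends smoothly on weights that are subject to a random shift.

**Contributions.** We measure a public representation by its *size* $\kappa$, which is roughly the logarithm of the number of features.

- **A general reduction (Theorem 4.4).** Every $(\varepsilon,\delta)$-private learner with $n$ samples yields a public representation of size $O(1+n^2\varepsilon^2)$ with nearly the same accuracy. The constant depends only on the accuracy slack and on the stability of the model. For constant $\varepsilon$, private sample complexity therefore lies between $\sqrt\kappa$ and $\kappa$.
- **Consequences (Corollaries 4.5 and 4.6).** Approximate privacy has at most a quadratic advantage over pure privacy, and it inherits lower bounds from one-way communication. For nonlinear versions of the shared-subspace model of [4], the reduction holds for every target, with no averaging.
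- **Sharpness (Theorem 5.1).** Under a small covariate shift, a degree-$q$ neuron with $d$ weights is learnable from $O(1)$ samples without privacy. Every accurate representation has size $\Omega(d^{1-2/q})$, and the private sample complexity lies between $d^{1/2-1/q}$ and $\tilde O(\sqrt d)$.

## 2 Related Work

**Theoretical analyses of pretraining for private learning.** Ganesh et al. [2] construct losses for which pretraining is necessary. Ke et al. [6] compare probing and fine-tuning under noisy gradient dynamics. Setlur, Thaker and Ullman [7] prove lower bounds against all algorithms for Gaussian means and linear regression, using a Gaussian prior on the shift. The bounds in [4, 7] use tracing attacks [8], which correlate a parameter estimate with the data. Our argument needs no parameter estimate.

**Public data and covariate shift.** Public data from the private marginal, or from one that dominates it, make VC classes privately learnable [9, 10]. Blanchard, Shetty and Rakhlin [11] characterize the shift families for which all VC classes remain learnable. We give a quantitative statement for each model and each convex shift family.

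**Characterizations of private learning.** Beimel, Nissim and Stemmer [12] characterize *pure* private learning by probabilistic representations, and Feldman and Xiao [5] relate these to one-way communication. Our notion of size and our upper bound are adaptations of [12]. Concentrated privacy obeys quadratic packing bounds [13]. These converses use group privacy on the entire sample, which is vacuous for $\delta=1/\mathrm{poly}(n)$ and constant $\varepsilon$. Recent work on approximate privacy treats binary classes through the Littlestone dimension and new combinatorial parameters [14, 15, 16]. Our converse for approximate privacy is in terms of a fixed representation.

**Stability and memorization.** Private algorithms have bounded max-information on product distributions [17], and can be made replicable at quadratic cost [18]. Lemma B.2 is a direct Bayesian relative of these results. Hopkins et al. [19] connect replicability with isoperimetry, an idea close to our use of small-set expansion. Information lower bounds for learning specific distributions appear in [20, 21]. What we add is a dimension-free bound on the information about the *unknown target*, and its conversion into one representation that serves all admissible shifts.

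## 3 Preliminaries

**Notation.** Inputs lie in a standard Borel space $\mathcal X$. Outputs lie in a compact convex set $\mathcal Y$ of diameter at most 1 in a finite-dimensional normed space. Examples are an interval, a Euclidean ball, and a probability simplex with total variation distance. We write $\mathcal F$ for the set of measurable maps $\mathcal X\to\mathcal Y$, and
$$\|\phi-f\|_P=\mathbb E_{x\sim P}\|\phi(x)-f(x)\|.$$
The letters $c,C$ denote positive constants, with any dependence shown by subscripts.

### 3.1 Differential Privacy

**Definition 3.1.** An algorithm $M$ is $(\varepsilon,\delta)$-*private* if
$$\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ that differ in one record. Privacy is *pure* if $\delta=0$.

We assume $0<\varepsilon\le1$ throughout.

### 3.2 Problem Setting: Fine-tuning under concept and covariate shift

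The public data are arbitrary and fixed. They determine two objects.

- **Concept shift.** The target is $f_\theta\in\mathcal F$, where $\theta\sim\mathcal N(0,I_p)$ and $f_\theta(x)$ is jointly measurable. The main example is a network with weights $W_0+A\theta$, where $W_0$ is pretrained and $A$ is any linear map.
- **Covariate shift.** The private input distribution belongs to a nonempty convex family $\mathcal P$. Its members have densities with respect to one probability measure $P_0$. Examples are a KL ball around the public distribution, and all distributions on a countable domain.

The learner receives $n$ independent records from a distribution $D$ on $\mathcal X\times\mathcal Y$ whose marginal is in $\mathcal P$. It may output any member of $\mathcal F$. Let $L_D(\phi)=\mathbb E_D\|\phi(x)-y\|$, and let $L_S$ be the empirical loss. Define
$$\operatorname{Risk}(M)=\mathbb E_\theta\sup_D\Big[\mathbb E_{S\sim D^n,M}\,L_D(M(S))-L_D(f_\theta)\Big].$$
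The distribution $D$ may depend on $\theta$. A learner with worst-case excess loss $\alpha$ against the class $\{f_\theta\}$ has risk at most $\alpha$, so our lower bounds apply to worst-case learners as well.

## 4 Public Representations Simulate Every Private Learner

### 4.1 Model and preliminaries

We make one assumption on the architecture.

**Definition 4.1 (stability).** For $\sigma\in(0,1]$, the model is $(\sigma,\eta)$-*stable* if
$$\mathbb E\sup_{P\in\mathcal P}\|f_\theta-f_u\|_P\le\eta,\qquad u=\frac{\theta+\sigma g}{\sqrt{1+\sigma^2}},$$
where $\theta,g$ are independent standard Gaussians.

**How restrictive is stability?** Suppose the network is $G$-Lipschitz in its weights with respect to *any* norm, and put $\Lambda=G\,\mathbb E\|A\theta\|$. The vector $u-\theta$ is an isotropic Gaussian with variance at most $\sigma^2$ per coordinate. Hence the model is $(\sigma,\Lambda\sigma)$-stable.

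For example, take a ReLU network of depth $\ell$ and width $m$ on unit inputs. Rescale each layer whose operator norm exceeds 1, and project the output onto a Euclidean set $\mathcal Y$. If every weight is shifted by $\mathcal N(0,\gamma^2/m)$, then $\Lambda\le4\ell\gamma$ at every width.

**Definition 4.2 (public representation).** A *representation of size $\kappa$* is a distribution $Q$ on $\mathcal F$, chosen without private data. Its *probes* are the probability measures $\nu\le e^\kappa Q$. Its error on $f$ is
$$\operatorname{err}_\kappa(Q,f)=\inf_{\nu\le e^\kappa Q}\ \sup_{P\in\mathcal P}\int\|\phi-f\|_P\,d\nu(\phi).$$
Its *average error* is $\mathbb E_\theta\operatorname{err}_\kappa(Q,f_\theta)$.

A probe with density $a=d\nu/dQ$ defines the linear predictor $x\mapsto\mathbb E_{\phi\sim Q}[a(\phi)\phi(x)]$. This is a random-features model with bounded weights, as in [22]. By Jensen's inequality, it approximates $f$ at least as well as a random feature drawn from $\nu$.

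For Euclidean outputs there is a converse. If the linear predictor is within $\alpha$ of $f$, then averages of $t$ independent features form a representation of size $t\kappa$ and error at most $\alpha+t^{-1/2}$.

### 4.2 Private transfer learning with a public representation

**Algorithm 1 (two-stage learning).**

1. Fix a public representation $Q$ of size $\kappa>0$, and set $\lambda=\min\{n\varepsilon/2,\sqrt{n\kappa}\}$.
2. Given the private sample $S$, output $\phi$ with density proportional to $e^{-\lambda L_S(\phi)}$ with respect to $Q$.

This is the exponential mechanism [23]. It selects a single feature, and its analysis is standard.

**Proposition 4.3.** If $Q$ has average error at most $\alpha$, then Algorithm 1 is $(\varepsilon,0)$-private and has risk at most
$$\alpha+\frac{2\kappa}{n\varepsilon}+3\sqrt{\frac\kappa n}.$$

### 4.3 Lower bound for all estimators

The main theorem is the converse, with no restriction on the algorithm.

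**Theorem 4.4 (every private learner yields a representation).** Let the model be $(\sigma,\eta)$-stable, with $0<\eta\le1/2$. Suppose an $(\varepsilon,\delta)$-private learner has risk at most $\alpha$ with $n$ samples, and $\delta\le\eta/(160n)$. Then there is a public representation with average error at most $\alpha+2\eta$ and size
$$\kappa\le\frac{C}{\sigma^2}\Big(1+\frac{n^2\varepsilon^2}{\eta^2}\Big)\log\frac1\eta. \tag{1}$$

For a Lipschitz model one may take $\sigma=\min\{1,\eta/\Lambda\}$. Neither the number of parameters nor the input or output dimension appears in (1).

*Proof sketch.* Draw $N\approx(n\varepsilon/\eta)^2$ noisy copies of the target, and generate each record from a randomly chosen copy. Stability ensures that the target fits these data, so the learner must fit them too.

Now redraw the target from its posterior given $2N$ copies. Privacy implies that this barely changes the distribution of the output. On the other hand, Gaussian small-set expansion says that redrawing moves the target out of any set of measure much less than $e^{-N/\sigma^2}$. The output therefore cannot confine the target to so small a set. Up to a small exceptional mass, its conditional law is dominated by $e^\kappa$ times its unconditional law $Q$.

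This $Q$ depends on the covariate distributions used in the construction. A minimax argument removes that dependence. The full proof is in Appendices B and C.

**Discussion.** Any benefit that public data give to a private learner can be obtained, up to squaring the sample size, by freezing a suitable representation. Equivalently, a lower bound on the size of representations is a lower bound for all private algorithms.

**Corollary 4.5.** Under the assumptions of Theorem 4.4, let $\kappa$ be the right side of (1).

1. There is an $(\varepsilon,0)$-private learner with risk at most $\alpha+3\eta$ and $O\big(\kappa/(\eta\varepsilon)+\kappa/\eta^2\big)$ samples.
2. Suppose Alice holds $\theta$ and Bob holds $x\sim P_\theta$, for any choice of $P_\theta\in\mathcal P$. With shared randomness, one message of $O(\kappa)$ bits lets Bob estimate $f_\theta(x)$ with expected error at most $\alpha+3\eta$.

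Thus, for fixed $\sigma,\eta$ and large $b$, a one-way lower bound of $b$ bits gives $n=\Omega(\sqrt b/\varepsilon)$. This extends the method of [5] to approximate privacy for stable models.

Symmetry removes the average over targets. As in [4], let $\hat B\in\mathbb R^{d\times k}$ be a public estimate with orthonormal columns. Assume $2\le k\le d/3$. For $\gamma\in(0,1]$, consider the subspaces at principal angle distance $\gamma$ given by
$$\mathcal B=\big\{\sqrt{1-\gamma^2}\,\hat B+\gamma W:\ W^\top W=I_k,\ \hat B^\top W=0\big\}.$$
An input is a matrix of tokens $X\in\mathbb R^{T\times d}$ with $\|X\|_{\rm op}\le1$. The target is $f_B(X)=\psi(XB)$, for any fixed head $\psi$ that is 1-Lipschitz in operator norm.

**Corollary 4.6 (worst-case targets).** Suppose $P_0$ and $\mathcal P$ are invariant under the orthogonal maps that fix $\hat B$. Let $0<\eta\le1/2$ and $\delta\le\eta/(160n)$. Suppose an $(\varepsilon,\delta)$-private learner with $n$ samples has worst-case excess loss at most $\alpha$ against $\{f_B:B\in\mathcal B\}$. Then one representation has error at most $\alpha+2\eta$ on *every* $f_B$. Its size satisfies (1) with $\sigma=\min\{1,\eta/(33\gamma)\}$.

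## 5 Non-Private Fine-Tuning Escapes the Reduction

Theorem 4.4 would say little about privacy if every easily learned model had a small representation. One neuron shows otherwise.

Fix $q\ge3$. Inputs are order-$q$ tensors $X\in\{\pm1\}^{d\times\cdots\times d}$, and the public distribution $P_0$ is uniform. Let
$$\mathcal P=\{P:\mathrm{KL}(P\|P_0)\le d\}.$$
This is a shift of only $d^{1-q}$ nats per input coordinate. For $v$ in the unit ball of $\mathbb R^d$, define
$$h_v(X)=\operatorname{clip}\big(\langle X,v^{\otimes q}\rangle/\sqrt d\big),$$
where $\operatorname{clip}$ is the projection onto $\mathcal Y=[-\frac12,\frac12]$. The target is $f_\theta=h_{\theta/\|\theta\|}$.

**Theorem 5.1.** Let $\alpha_q=2^{-q-4}$, and let $d$ be sufficiently large in terms of $q$.

1. Without privacy, empirical risk minimization has worst-case excess loss at most $C_q/\sqrt n$.
2. Every representation with average error at most $2\alpha_q$ has size at least $c_qd^{1-2/q}$.
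3. Every $(\varepsilon,\delta)$-private learner with risk at most $\alpha_q$ and $\delta\le c_q/n$ needs $n\ge c_qd^{1/2-1/q}/\varepsilon$.
4. For all $\alpha,\delta\in(0,1)$, an $(\varepsilon,\delta)$-private learner achieves worst-case excess loss $\alpha$ with $C_{q,\alpha}\sqrt d\,\log(2/\delta)/\varepsilon$ samples.

*Proof sketch.* Part 1 transfers a Rademacher bound from $P_0$ to the KL ball. For Part 2, we plant a rank-one signal in the input. A feature that carries little information about the planted direction cannot detect the sign of the signal. Part 3 then follows from Theorem 4.4. For Part 4, the loss depends essentially on a subspace of constant dimension, which can be approximated privately with $\tilde O(\sqrt d)$ samples. The full proof is in Appendix D.

**Discussion.** Parts 1 and 2 show that no function of the non-private sample complexity bounds the size of a representation, even at fixed accuracy and stability.

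Parts 2 and 4, with $\varepsilon=1$ and $\delta=1/d$, give $\kappa\ge n^{2-4/q-o(1)}$. So the exponent 2 in (1) cannot be lowered. This holds for scalar outputs, and even if the constant may depend arbitrarily on $\alpha,\eta,\sigma$.

## 6 Discussion and Limitations

For stable models, the two-stage design studied in [4] is optimal up to squaring among all private algorithms. Without privacy, its loss is unbounded. This is consistent with the observed contrast between private and non-private fine-tuning. There are three limitations.

First, the result is statistical. The representation may have exponentially many features, and we give no efficient way to find it. It need not be the last hidden layer of the pretrained network.

Second, without symmetry the average over targets cannot be dropped. Choose $2^{\Omega(p)}$ unit vectors $w_j$ at pairwise distance at least 1, and let $\mathcal Y$ be a simplex with vertices $e_0,e_1,\dots$. Let the model ignore its input and output
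$$e_0+\sum_j(1-2\|W-w_j\|)_+(e_j-e_0).$$
This model is 2-Lipschitz, and a private histogram of the frequent labels learns it with a sample size independent of $p$. Yet error $1/2$ on every $e_j$ forces $\mathbb E_Q\phi_j\ge e^{-\kappa}/2$ for every $j$, so $\kappa=\Omega(p)$.

Third, we have not optimized the dependence on $\eta$ and $\sigma$ in (1).

## A Additional definitions and cited results

We identify predictors that agree $P_0$-almost everywhere, and fix a jointly measurable version of $(\phi,x)\mapsto\phi(x)$. Then $\mathcal F$ is a closed, bounded, convex subset of the separable space $L^2(P_0)$. It is compact and metrizable in the weak topology, and so is the space $\Delta(\mathcal F)$ of probability measures on it.

For $P\in\mathcal P$, the map $\phi\mapsto\|\phi-f\|_P$ is convex and norm-continuous, hence weakly lower semicontinuous. The family $\mathcal P$ is separable in total variation, because it embeds in $L^1(P_0)$.

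We use the following published results.

**(F1) Small-set expansion [24].** If $\theta,\theta'$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, then $\Pr[\theta\in E,\theta'\in E]\le\Pr[\theta\in E]^{2/(1+\rho)}$.

**(F2) Minimax [25].** Let $U$ be compact and convex, and let $V$ be convex. If $\Gamma:U\times V\to\mathbb R$ is convex and lower semicontinuous on $U$ and concave on $V$, then $\min_U\sup_V\Gamma=\sup_V\min_U\Gamma$.

**(F3) Change of measure [26].** For $t>0$, we have $t\,\mathbb E_PZ\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^{tZ}$.

**(F4) Convex concentration [26].** A convex 1-Lipschitz function $R$ of independent signs satisfies $\log\mathbb Ee^{t(R-\mathbb ER)}\le2t^2$ for $t\ge0$.

**(F5) Random tensors [27].** An order-$q$ tensor $X$ over $\mathbb R^d$ with independent, centered, 1-sub-Gaussian entries satisfies $\mathbb E\sup_{\|v\|\le1}|\langle X,v^{\otimes q}\rangle|\le C_q\sqrt d$.

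**(F6) Polar factors [28, 29].** The orthonormal polar factors of full-column-rank matrices $H,H'$ differ in operator norm by at most $3\|H^\dagger\|_{\rm op}\|H-H'\|_{\rm op}$. A standard Gaussian $m\times k$ matrix $H$ with $2\le k\le m/2$ satisfies $\mathbb E\|H\|_{\rm op}\le2\sqrt m$ and $\mathbb E\|H^\dagger\|_{\rm op}\le2e/\sqrt m$.

We also use the fact that the outputs of an $(\varepsilon,\delta)$-private algorithm on neighboring datasets are within $\varepsilon+\delta$ in total variation.

## B Technical lemmas

The first lemma is a variant of amplification by sampling with replacement [30]. It allows $N<n$.

**Lemma B.1.** Let $M$ be $(\varepsilon,\delta)$-private on $n$ records, and let $N\ge10n\varepsilon$. Given $z_1,\dots,z_N$, generate each record independently by choosing a uniform index $j$ and applying a fixed randomized map to $z_j$. Then run $M$. The resulting algorithm is $(3n\varepsilon/N,\,5n\delta/N)$-private in $z_1,\dots,z_N$.

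*Proof.* Fix two inputs that differ at index $j$, and an event with probabilities $a$ and $a'$ under them. Let $a_0$ be its probability when all indices are drawn from $[N]\setminus\{j\}$. (If $N=1$, use any fixed dataset instead.)

The number $b$ of records that use index $j$ is $\mathrm{Bin}(n,1/N)$. Redrawing these $b$ records and applying group privacy gives
$$a\le\mathbb E\big[e^{b\varepsilon}(a_0+b\delta)\big],\qquad a'\ge\mathbb E\big[e^{-b\varepsilon}a_0-b\delta\big].$$
Put $t=n\varepsilon/N\le1/10$. Then $\mathbb Ee^{b\varepsilon}\le e^{2t}$, $\mathbb E\,be^{b\varepsilon}\le(n/N)e^{1+2t}$ and $\mathbb Ee^{-b\varepsilon}\ge e^{-t}$. Hence
$$a\le e^{3t}a'+(e^{3t}+e^{1+2t})\frac{n\delta}N\le e^{3t}a'+\frac{5n\delta}N.\qquad\square$$

The next lemma holds for every prior and every sampling model.

**Lemma B.2 (posterior resampling).** Let $\theta$ be random, and let samples be i.i.d. given $\theta$. Let $\theta'$ be a draw from the posterior given $2N$ samples. Let $M'$ be $(\varepsilon',\delta')$-private on $N$ samples, with $\varepsilon'\le1$, and let $\mu_\theta$ be its output law under parameter $\theta$. Then
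$$\mathbb E\,\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le2\varepsilon'\sqrt N+4N\delta'.$$

*Proof.* Given $\theta$, draw independent samples $z_1,\dots,z_N$ and $w_1,\dots,w_{2N}$, and put $F=M'(z_1,\dots,z_N)$. For $0\le i\le N$, let $H_i$ be the law of $(F,\theta,\theta')$ when $\theta'$ is drawn from the posterior given
$$(z_1,\dots,z_i,w_{i+1},\dots,w_{2N}).$$

Under $H_N$, condition on these $2N$ samples. Then $\theta$ and $\theta'$ are independent posterior draws, and both are independent of $F$. So $H_N$ is invariant under swapping $\theta$ and $\theta'$.

Under $H_0$, the pair $(\theta,\theta')$ is exchangeable and $F$ has conditional law $\mu_\theta$. After the swap, $F$ has conditional law $\mu_{\theta'}$. The triangle inequality therefore gives
$$\mathbb E\,\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le2\,\mathrm{TV}(H_0,H_N). \tag{2}$$

Fix a test function $\tau$ with values in $[0,1]$ and an index $i\ge1$. Condition on $\theta,z_1,\dots,z_{i-1}$. For each fixed output $\phi$, let $T_\phi(w_i,\dots,w_{2N})$ be the mean of $\tau(\phi,\theta,\theta')$ when $\theta'$ is drawn from the posterior given $(z_{<i},w_i,\dots,w_{2N})$. Define
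$$h_\phi(w)=\mathbb E[T_\phi\mid w_i=w]-\mathbb ET_\phi\in[-1,1].$$
The conditional difference between the means of $\tau$ under $H_i$ and $H_{i-1}$ is $\mathbb E\,h_F(z_i)$.

The function $T_\phi$ is symmetric in more than $N$ i.i.d. arguments. The variables $h_\phi(w_j)$ are the projections of $T_\phi-\mathbb ET_\phi$ onto mutually orthogonal subspaces. Bessel's inequality gives $N\,\mathbb Eh_\phi^2\le\operatorname{Var}T_\phi\le1/4$.

Let $F'$ be the output when $z_i$ is replaced by an independent copy. Then $F'$ is independent of $z_i$, so $h_{F'}(z_i)$ has mean zero. Its positive and negative parts have a common mean $m\le1/(4\sqrt N)$. Privacy, applied to each part, gives
$$\mathbb E\,h_F(z_i)\le(e^{\varepsilon'}m+\delta')-(e^{-\varepsilon'}m-\delta')\le\frac{\varepsilon'}{\sqrt N}+2\delta'.$$
Sum over $i$, take the supremum over $\tau$, and apply (2). $\square$

**Lemma B.3 (information about the target).** Let $\theta\sim\mathcal N(0,I_p)$ and $z_j=\theta+\sigma g_j$, with independent standard Gaussians $g_j$ and $\sigma\in(0,1]$. Let $M'$ and $\mu_\theta$ be as in Lemma B.2. Put $Q=\mathbb E\mu_\theta$ and $r(\cdot,\theta)=d\mu_\theta/dQ$. Then for every $K\ge1$,
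$$\mathbb E_{\phi\sim Q}\,\mathbb E_\theta\,(r(\phi,\theta)-K)_+\le2\varepsilon'\sqrt N+4N\delta'+K^{-\sigma^2/(5N)}.$$

*Proof.* The density exists because the laws of the sample are mutually absolutely continuous. The pair $(\theta,\theta')$ of Lemma B.2 consists of standard Gaussians with correlation $\rho=(1+\sigma^2/(2N))^{-1}$. Put
$$s=\frac{1-\rho}{1+\rho}=\frac{\sigma^2}{4N+\sigma^2}\ge\frac{\sigma^2}{5N}.$$
Write $r=r(\phi,\theta)$ and $r'=r(\phi,\theta')$. Then
$$(r-K)_+\le(r-r')_++(\min\{r,r'\}-K)_+.$$
The first term has mean $\mathbb E\,\mathrm{TV}(\mu_\theta,\mu_{\theta'})$, which Lemma B.2 bounds.

For $Q$-almost every $\phi$ we have $\mathbb E_\theta r=1$, so $\Pr_\theta[r>t]\le1/K$ for $t\ge K$. By (F1), the mean of the second term for such $\phi$ is
$$\int_K^\infty\Pr[r>t,\,r'>t]\,dt\le\int_K^\infty\Pr[r>t]^{1+s}\,dt\le K^{-s}.\qquad\square$$

## C Proofs for Section 4

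### C.1 Proof of Proposition 4.3

The empirical loss has sensitivity $1/n$, so the algorithm is $(2\lambda/n,0)$-private. Replacing a record by a fresh one shows that its output $\hat\phi$ satisfies $\mathbb EL_D(\hat\phi)\le\mathbb EL_S(\hat\phi)+2\lambda/n$.

The law of $\hat\phi$ minimizes $\int L_S\,d\nu+\mathrm{KL}(\nu\|Q)/\lambda$ over $\nu$, and every probe has $\mathrm{KL}(\nu\|Q)\le\kappa$. Taking expectations and using the triangle inequality,
$$\mathbb EL_D(\hat\phi)\le L_D(f_\theta)+\operatorname{err}_\kappa(Q,f_\theta)+\frac\kappa\lambda+\frac{2\lambda}n$$
for all $\theta$ and $D$. Substitute the value of $\lambda$ and average over $\theta$. $\square$

### C.2 Proof of Theorem 4.4

Set
$$\beta=\eta/2,\qquad N=\lceil(24n\varepsilon/\beta)^2\rceil,\qquad K=(2/\beta)^{5N/\sigma^2},\qquad\kappa=\log(K+1).$$
This $\kappa$ satisfies (1). Define
$$c(Q,f,P)=\min_{\nu\le e^\kappa Q}\int\|\phi-f\|_P\,d\nu(\phi).$$
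An *assignment* is a measurable map $u\mapsto P_u$ from $\mathbb R^p$ to $\mathcal P$ that takes finitely many values. Put
$$\Gamma(Q,P_\bullet)=\mathbb E_{u\sim\mathcal N(0,I_p)}\,c(Q,f_u,P_u).$$
Steps 1–3 show that for each assignment, some $Q$ has $\Gamma(Q,P_\bullet)\le\alpha+2\eta$.

**Step 1: generate data from noisy targets.** Fix an assignment. For $0\le j\le N$, let $z_j=\theta+\sigma g_j$ and $u_j=z_j/\sqrt{1+\sigma^2}$. Each $u_j$ is a standard Gaussian.

Generate each of $n$ records by choosing $j\in[N]$ uniformly, drawing $x\sim P_{u_j}$, and setting $y=f_{u_j}(x)$. The copy $z_0$ is not used. Let $F$ be the learner's output.

Since $N\ge24n\varepsilon/\beta$, Lemma B.1 shows that $F$ is $(\varepsilon',\delta')$-private in $z_1,\dots,z_N$, with $\varepsilon'=3n\varepsilon/N$ and $\delta'=5n\delta/N$. Using $\delta\le\beta/(80n)$,
$$2\varepsilon'\sqrt N+4N\delta'\le\beta/2,\qquad\varepsilon'+\delta'\le\beta/4. \tag{3}$$

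**Step 2: the output is accurate for a fresh copy.** Write $\mathcal E(\phi,u)=\|\phi-f_u\|_{P_u}\in[0,1]$. Given the $z_j$, the records are i.i.d. from a distribution $\hat D$ whose marginal lies in $\mathcal P$ by convexity. Its loss is
$$L_{\hat D}(\phi)=\frac1N\sum_{j=1}^N\mathcal E(\phi,u_j).$$
Symmetry, the risk bound and stability give
$$\mathbb E\,\mathcal E(F,u_1)=\mathbb EL_{\hat D}(F)\le\alpha+\mathbb EL_{\hat D}(f_\theta)\le\alpha+\eta.$$
Exchanging $z_1$ with $z_0$ changes one input of a private algorithm. By (3),
$$\mathbb E\,\mathcal E(F,u_0)\le\alpha+\eta+\beta/4. \tag{4}$$

**Step 3: extract a probe.** Let $Q$ be the law of $F$. Lemma B.3 and (3) give $\mathbb E_Q\mathbb E_\theta(r-K)_+\le\beta$.

Given $\theta$, the variables $F$ and $u_0$ are independent. So the law of $F$ given $u_0=u$ has density $\bar r(\phi,u)=\mathbb E[r(\phi,\theta)\mid u_0=u]$ with respect to $Q$. Put $b(u)=\mathbb E_Q(\bar r(\phi,u)-K)_+\le1$. Jensen's inequality gives $\mathbb E\,b(u_0)\le\beta$.

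Let $\nu_u$ have density $\min\{\bar r(\cdot,u),K\}+b(u)$ with respect to $Q$. It is a probability measure, and $\nu_u\le e^\kappa Q$. By (4),
$$\Gamma(Q,P_\bullet)\le\mathbb E_u\int\mathcal E(\phi,u)\,d\nu_u(\phi)\le\mathbb E\,\mathcal E(F,u_0)+\beta\le\alpha+2\eta.$$

**Step 4: find one representation for all shifts.** The set $\{(\nu,Q):\nu\le e^\kappa Q\}$ is convex and compact. The objective defining $c$ is linear and lower semicontinuous in $\nu$. Hence $c$ is convex and lower semicontinuous in $Q$. As a minimum of linear functions, it is concave in $P$.

The function $\Gamma$ inherits these properties, with Fatou's lemma giving semicontinuity. The assignments form a convex set. By (F2), a single $Q$ satisfies $\Gamma(Q,P_\bullet)\le\alpha+2\eta$ for all assignments.

Take a sequence that is dense in $\mathcal P$ in total variation. Assign to each $u$ the maximizer of $c(Q,f_u,\cdot)$ among the first $m$ terms, and let $m\to\infty$. Since $c$ is continuous in $P$, monotone convergence gives
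$$\mathbb E_u\sup_{P\in\mathcal P}c(Q,f_u,P)\le\alpha+2\eta.$$
Finally, (F2) applied to $\nu$ and $P$ shows that $\sup_Pc(Q,f,P)=\operatorname{err}_\kappa(Q,f)$. $\square$

### C.3 Proofs of the corollaries

*Corollary 4.5.* Part 1 combines Theorem 4.4 with Proposition 4.3.

For Part 2, the players share $\lceil e^\kappa\log(1/\eta)\rceil$ independent features from $Q$. Alice performs rejection sampling toward an optimal probe for $f_\theta$. Each trial succeeds with probability $e^{-\kappa}$, so all trials fail with probability at most $\eta$. She sends the first accepted index, and Bob evaluates that feature at $x$. $\square$

*Corollary 4.6.* Let $W$ be the polar factor of a standard Gaussian $(d-k)\times k$ matrix $\theta$, placed in the orthogonal complement of $\hat B$. The polar factor is invariant under scaling. By (F6), replacing $\theta$ with $\theta+\sigma g$ moves $W$ by at most $12e\sigma\le33\sigma$ in expected operator norm. The model is thus $(\sigma,33\gamma\sigma)$-stable, and Theorem 4.4 gives a representation $Q$ with average error at most $\alpha+2\eta$.

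The group of orthogonal maps fixing $\hat B$ acts transitively on $\mathcal B$, and the law of the target is invariant under it. Let $U$ be a Haar-random element, acting on predictors through their inputs, and put $\bar Q=\mathbb E_U\,UQ$. The error is convex and lower semicontinuous in $Q$, and $\mathcal P$ is invariant. So for every $B\in\mathcal B$,
$$\operatorname{err}_\kappa(\bar Q,f_B)\le\mathbb E_U\operatorname{err}_\kappa(Q,f_{U^{-1}B})\le\alpha+2\eta.\qquad\square$$

## D Proofs for Section 5

We begin with one consequence of the bound on the shift. Let $W_1,\dots,W_r$ be mutually orthogonal tensors of Frobenius norm at most 1, with $r\le d$. Summing over sign patterns and using Hoeffding's lemma gives
$$\mathbb E_{P_0}\exp\Big(t\sum_j|\langle X,W_j\rangle|\Big)\le2^re^{t^2r/2}.$$
Apply (F3) and optimize over $t$. For every $P\in\mathcal P$,
$$\sum_{j=1}^r\mathbb E_P|\langle X,W_j\rangle|\le2\sqrt{rd}. \tag{5}$$
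The case $r=1$ shows that, for $v,v'$ in the unit ball,
$$\|h_v-h_{v'}\|_P\le2\|v^{\otimes q}-v'^{\otimes q}\|_F\le2q\|v-v'\|. \tag{6}$$

### D.1 Proof of Theorem 5.1, Part 1

With independent uniform signs $\xi_i$, define
$$R(X_1,\dots,X_n)=\mathbb E_\xi\sup_{\|v\|\le1}\Big|\Big\langle\sum_i\xi_iX_i,\,v^{\otimes q}\Big\rangle\Big|.$$
This function is convex. It is 1-Lipschitz in all entries jointly, because $\mathbb E\|\sum_i\xi_i\Delta_i\|_F\le(\sum_i\|\Delta_i\|_F^2)^{1/2}$ for any tensors $\Delta_i$.

By (F5), its mean under $P_0^n$ is at most $C_q\sqrt{nd}$. Since $\mathrm{KL}(P^n\|P_0^n)\le nd$, (F3) and (F4) show that its mean under $P^n$ is larger by at most $\sqrt{8nd}$. Symmetrization and contraction now give
$$\mathbb E\sup_{\|v\|\le1}|L_S(h_v)-L_D(h_v)|\le C_q/\sqrt n. \tag{7}$$
The claim follows. $\square$

### D.2 Proof of Theorem 5.1, Parts 2 and 3

We adapt the second-moment calculation for spiked tensors [31]. Put $w=\theta/\|\theta\|$ and $z=\operatorname{sign}(\theta)/\sqrt d$. Draw a uniform sign $s$. Then draw $X$ with independent entries and mean $s\sqrt d\,z^{\otimes q}/4$.

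A sign with mean $a$ has KL divergence at most $a^2$ from a uniform sign. So the law of $X$ given $z$ has divergence at most $d/16$ from $P_0$, and it lies in $\mathcal P$.

**The target correlates with $s$.** Given $\theta$ and $s$, the variable $\langle X,w^{\otimes q}\rangle/\sqrt d$ has mean $s\langle w,z\rangle^q/4\in\mathcal Y$ and variance at most $1/d$. Also $\langle w,z\rangle\ge0$, and independence of $w$ and $\|\theta\|$ gives
$$\mathbb E\langle w,z\rangle=\frac{\mathbb E\|\theta\|_1}{\sqrt d\,\mathbb E\|\theta\|}\ge\sqrt{2/\pi}.$$
By Jensen's inequality,
$$\mathbb E[s f_\theta(X)]\ge4\alpha_q-d^{-1/2}. \tag{8}$$

**A small representation does not.** Let $Q$ have size $\kappa$. For each $z$, let $\nu_z$ be a probe that maximizes the mean of $s\phi(X)$, where $\phi\sim\nu_z$ is independent of $(s,X)$ given $z$. Since $|f_\theta-\phi|\ge s(f_\theta-\phi)$, the average error of $Q$ is at least
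$$\mathbb E[sf_\theta(X)]-\mathbb E[s\phi(X)]. \tag{9}$$

The marginal density of $\phi$ with respect to $Q$ is below $1/d$ with probability at most $1/d$. Outside this event, the posterior of $z$ given $\phi$ has density at most $de^\kappa$ with respect to the uniform law.

Fix such a $\phi$. Let $P_\pm$ be the law of $X$ given $\phi$ and $s=\pm1$. For independent posterior draws $z,z'$ and $\omega=\langle z,z'\rangle$,
$$1+\chi^2(P_\pm\|P_0)=\mathbb E\prod_{I\in[d]^q}\Big(1+\frac d{16}(z^{\otimes q})_I(z'^{\otimes q})_I\Big)\le\mathbb E\,e^{d|\omega|^q/16}.$$

Put $a=\log(1+\alpha_q^2)$ and $t=(a/d)^{1/q}$. When $|\omega|\le t$, the integrand is at most $1+\alpha_q^2$. When $|\omega|>t$, it is at most $e^{d\omega^2/4-dt^2/8}$. For uniform $z$ and fixed $z'$, the variable $\sqrt d\,\omega$ is 1-sub-Gaussian, so $\mathbb Ee^{d\omega^2/4}\le\sqrt2$. Therefore
$$\chi^2(P_\pm\|P_0)\le\alpha_q^2+\sqrt2\,d\,e^{\kappa-dt^2/8}.$$

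Suppose $\kappa\le dt^2/16=c_qd^{1-2/q}$. Then the last term tends to zero as $d\to\infty$. Since $\phi$ takes values in an interval of length 1,
$$\mathbb E[s\phi(X)\mid\phi]\le\max_\pm\mathrm{TV}(P_\pm,P_0)\le\alpha_q+o(1).$$
By (8) and (9), the average error is at least $3\alpha_q-o(1)>2\alpha_q$. This proves Part 2.

**Private lower bound.** Replacing $\theta$ by $\theta+\sigma g$ moves its direction by at most $2\sigma\|g\|/\|\theta\|$. This has mean at most $4\sigma$ for $d\ge3$. By (6), the model is $(\sigma,8q\sigma)$-stable.

Apply Theorem 4.4 with $\eta=\alpha_q/2$ and $\sigma=\eta/(8q)$. Together with Part 2, it gives $1+n^2\varepsilon^2\ge c_qd^{1-2/q}$. This proves Part 3. $\square$

### D.3 Proof of Theorem 5.1, Part 4

The algorithm combines sample-and-aggregate [32] with a randomized range finder [29]. We obtain excess loss $O(q\alpha)$, which suffices after rescaling $\alpha$. Write $L(v)=L_D(h_v)$, let $P$ be the marginal of $D$, and put $\zeta=\alpha^3$.

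**Few directions matter.** Starting from $V_0=\{0\}$, build subspaces $V_j$ with orthogonal projections $\Pi_j$. If some $v$ in the unit ball has $\|h_v-h_{\Pi_{j-1}v}\|_P>\zeta$, set
$$V_j=V_{j-1}+\operatorname{span}(v),\qquad W_j=v^{\otimes q}-(\Pi_{j-1}v)^{\otimes q}.$$
The tensor $W_j$ has norm at most 1, lies in $V_j^{\otimes q}$, and is orthogonal to $V_{j-1}^{\otimes q}$. After $r\le d$ steps, (5) gives $r\zeta\le2\sqrt r$.

The process therefore stops at a subspace $V$ of dimension at most $\bar r=4/\zeta^2$. It satisfies $|L(v)-L(\Pi_Vv)|\le\zeta$ on the unit ball. This subspace is used only in the analysis.

**Batch estimates.** Take $J$ disjoint batches, each of size $C_{q,\alpha}$, so that the right side of (7) is at most $\zeta$. Let $v_j$ minimize the empirical loss on batch $j$ plus $\alpha\|v\|^2$ over the unit ball. Comparing $v_j$ with a minimizer of $L$, and then with $\Pi_Vv_j$, gives
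$$\mathbb EL(v_j)\le\min L+\alpha+2\zeta,\qquad\mathbb E\operatorname{dist}(v_j,V)^2\le3\zeta/\alpha=3\alpha^2. \tag{10}$$

**A private subspace.** Put
$$H=\frac1J\sum_jv_jv_j^\top,\qquad\lambda=\alpha^2/\bar r,\qquad m=\lceil(\alpha\lambda)^{-2}\rceil.$$
Draw independent standard Gaussian $d\times m$ matrices $G,Z$, and release
$$Y=HG/\sqrt m+\tau Z,\qquad\tau=\frac{C\log(2/\delta)}{J\varepsilon}.$$
One record changes $H$ by at most $2/J$ in Frobenius norm. By Gaussian concentration, for each neighboring pair it changes $HG/\sqrt m$ by at most $(2/J)(1+\sqrt{2\log(2/\delta)})$, except with probability $\delta/2$. The Gaussian mechanism therefore makes $Y$ $(\varepsilon,\delta)$-private.

Choose $J=C_\alpha\sqrt d\log(2/\delta)/\varepsilon$, rounded up, so that $\tau^2d\le\alpha^2\lambda^2$. Let $b_j=(H+\lambda I)^{-1}v_j$. Since $\|b_j\|\le1/\lambda$ and $\|H\|_F\le1$,
$$\mathbb E_{G,Z}\big\|YG^\top b_j/\sqrt m-Hb_j\big\|^2\le\|b_j\|^2\Big(\frac2m+\tau^2d\Big)\le3\alpha^2. \tag{11}$$
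Let $a_i$ be the eigenvalues of $H$. Then
$$\frac1J\sum_j\|v_j-Hb_j\|^2=\sum_i\frac{a_i\lambda^2}{(a_i+\lambda)^2}\le\sum_i\min\{a_i,\lambda\}\le\bar r\lambda+\frac1J\sum_j\operatorname{dist}(v_j,V)^2. \tag{12}$$
The last step holds because the eigenvalues beyond the largest $\dim V$ sum to at most $\operatorname{tr}((I-\Pi_V)H)$.

**Selection.** By (10)–(12), the expected average distance from the $v_j$ to the column space of $Y$ is $O(\alpha)$. Take an $\alpha$-net of the unit ball of that space, with at most $(3/\alpha)^m$ points. By (6) and (10), its best point has expected loss at most $\min L+O(q\alpha)$.

The exponential mechanism selects a point within $\alpha$ of the best, in expectation, using $C_\alpha/\varepsilon$ fresh records. The two stages use disjoint records, so the whole algorithm is $(\varepsilon,\delta)$-private. It uses $C_{q,\alpha}\sqrt d\log(2/\delta)/\varepsilon$ samples. $\square$
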